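# Diagonal Bundle Methods with Exponential Penalty: A Sharp Convergence Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We run the bundle method on the exponential penalty of a convex program in a Hilbert space, lowering the penalty parameter $\mu_n$ after each descent step. Assume that a solution and a Lagrange multiplier exist, that the stepsizes stay between two positive bounds, and that the descent parameters $m_n$ and some sequence $n^A\mu_n$ are nondecreasing. If $\sum\mu_n\log\frac1{1-m_n}=+\infty$, every run is asymptotically feasible and optimal, with no prescribed tolerances. This condition is also necessary for every such program with a Lipschitz objective and a nonconstant constraint.

**Keywords:** Convex programming, bundle method, descent test, exponential penalty, diagonalization.

## 1. Introduction

Bahraoui [4] proposes to handle constraints in a bundle method by changing a penalty approximation at each iteration, the exponential penalty being one of his intended examples. He proves convergence of a diagonal proximal method with prescribed tolerances. He also shows, following Correa and Lemaréchal [8], that for a fixed function bounded below the descent test produces summable tolerances by itself. The two results are not combined in [4]. Does the descent test still control the errors when the penalty changes?

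For the exponential penalty with parameters $\mu_n\downarrow0$, and a descent test with parameters $m_n$, the answer depends on the condition

$$\sum_{n=1}^{+\infty}\mu_n\log\frac1{1-m_n}=+\infty. \tag{D}$$

Under the assumptions given in the abstract, (D) is necessary and sufficient for all runs to be asymptotically feasible and optimal. With a fixed descent parameter, $\mu_n=n^{-a}$ is therefore safe exactly when $a\le1$. For $a>1$ the exact proximal method converges, but cutting-plane implementations can stay uniformly infeasible.

Earlier analyses of proximal methods with exponential penalty impose the tolerances in advance [1, 3, 6]. Those in [2, 9] concern penalties with a scalar weight, and a fixed objective, respectively. The closest bundle methods are those of Kiwiel [10], who adjusts an exact penalty, and Solodov [12], who applies the descent test to a varying weighted sum of two functions. We know of no earlier result on the descent test for a varying exponential penalty.

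Section 2 describes the method and gives two lemmas. Section 3 contains the convergence theorems, including weak convergence of the iterates under additional assumptions. Section 4 proves necessity.

## 2. The Diagonal Bundle Method

Let $X$ be a real Hilbert space, and let $f_0,\dots,f_p:X\to\mathbb R$ be convex and Lipschitz on bounded sets. The problem

$$\min\{f_0(x):\ g(x)\le0\},\qquad g:=\max_{1\le i\le p}f_i,$$

is assumed feasible. Its value is $v$ and its solution set is $S$. A *multiplier* is a vector $\pi\in\mathbb R^p_+$ with $f_0+\sum\pi_if_i\ge v$ on $X$. We write $t_+:=\max(t,0)$ and set

$$f^n:=f_0+P_n,\qquad P_n:=\mu_n\sum_{i=1}^pe^{f_i/\mu_n}.$$

Throughout the paper,

- $\mu_n>0$ is nonincreasing and tends to $0$;
- $m_n\in\,]0,1[$ is nondecreasing;
- $0<\underline\lambda\le\lambda_n\le\bar\lambda<+\infty$.

Put
$$c_n:=\log\frac1{1-m_n},\qquad \kappa_n:=\frac{1-m_n}{m_n},\qquad \delta_n:=\frac{\mu_{n-1}}{\mu_n}-1\quad(n\ge2).$$

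A *cut* of $f^n$ at $y$ is a function $f^n(y)+\langle s,\cdot-y\rangle$ with $s\in\partial f^n(y)$. Step $n$ applies the general bundle method of [4, 8] to $f^n$, as follows.

Choose a closed proper convex $\varphi^0\le f^n$. For $k=0,1,\dots$, compute $y_k:=\operatorname{prox}_{\lambda_n\varphi^k}x_{n-1}$. If

$$f^n(x_{n-1})-f^n(y_k)\ge m_n\,[f^n(x_{n-1})-\varphi^k(y_k)], \tag{$*$}$$

set $x_n:=y_k$. Otherwise reject $y_k$, and choose a closed convex $\varphi^{k+1}\le f^n$ that majorizes a cut at $y_k$ and the aggregate $\varphi^k(y_k)+\lambda_n^{-1}\langle x_{n-1}-y_k,\cdot-y_k\rangle$.

If $(*)$ never holds, then $x_{n-1}$ minimizes $f^n$ [4, Theorem 4.2(i)], and by convention $x_n:=x_{n-1}$. A *run* is any sequence so obtained, from any $x_0\in X$.

**Lemma 2.1.** *Let $\epsilon_n:=\kappa_n[f^n(x_{n-1})-f^n(x_n)]$. Then $\epsilon_n\ge0$, $(x_{n-1}-x_n)/\lambda_n\in\partial_{\epsilon_n}f^n(x_n)$, and for all $z\in X$,*

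$$\tfrac12\|x_n-z\|^2\le\tfrac12\|x_{n-1}-z\|^2+\lambda_n[f^n(z)-f^n(x_n)+\epsilon_n]. \tag{1}$$

*Proof.* If $x_n=y_k$ is accepted, $(*)$ gives $0\le f^n(x_n)-\varphi^k(x_n)\le\epsilon_n$. The inclusion follows from $(x_{n-1}-x_n)/\lambda_n\in\partial\varphi^k(x_n)$ and $\varphi^k\le f^n$. It is immediate when no point is accepted. Expanding the squares gives (1). □

The sequence $f^n$ is not monotone in general, so the $\epsilon_n$ do not telescope. The next lemma recovers monotonicity on a logarithmic scale.

**Lemma 2.2.** *Assume that $f_0\ge v_0-Mg_+$ for some $v_0\in\mathbb R$ and $M\ge0$. Set*

$$D:=1+\sup_{u\in\mathbb R}\left(Mu_+-\tfrac12e^u\right),\quad B:=2e^{2M+1},\quad G_n:=f^n-v_0+D\mu_n,\quad H_n:=\frac{BG_n}{\mu_n}.$$

*Then, on $X$,*

(i). *$G_n\ge\frac12P_n+\mu_n$, $H_n\ge e$ and $g\le\mu_n\log H_n$.*

(ii). *$G_n\le H_{n-1}^{\delta_n}G_{n-1}$ and $\mu_n\log H_n\le\mu_{n-1}\log H_{n-1}$ for $n\ge2$.*

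*Proof.* (i). By the choice of $D$, $Mg_+\le\frac12P_n+(D-1)\mu_n$. This gives the first inequality, and the other two follow from it.

(ii). Fix a point of $X$ and write $\mu=\mu_{n-1}$, $\delta=\delta_n$, $G=G_{n-1}$, $w=2G/\mu$. By (i), $w\ge2$ and $e^{f_i/\mu}\le w$ for $i\ge1$. Hence $P_n\le w^\delta P_{n-1}$ and
$$P_{n-1}\le G+Mg_+\le G+M\mu\log w.$$
Since $w^\delta-1\le\delta w^\delta\log w$ and $\log^2w\le w$,

$$G_n\le G+(w^\delta-1)P_{n-1}\le w^\delta(G+\delta M\mu\log^2w)\le w^\delta(1+2M\delta)G\le(e^{2M}w)^\delta G.$$

As $H_{n-1}=e^{2M+1}w$, the first assertion follows. Using $\mu/\mu_n\le e^\delta$, we also obtain $H_n\le H_{n-1}^{1+\delta}$, which is the second. □

When Lemma 2.2 applies, we write along a run

$$a_n:=G_n(x_{n-1}),\qquad b_n:=G_n(x_n),\qquad \Lambda_n:=\log(Bb_n/\mu_n)\ge1.$$

The two lemmas give $0<b_n\le a_n$, $\epsilon_n=\kappa_n(a_n-b_n)$, and

$$a_n\le e^{\delta_n\Lambda_{n-1}}b_{n-1},\qquad g(x_n)\le\mu_n\Lambda_n\le\mu_{n-1}\Lambda_{n-1}-\mu_n\log\frac{a_n}{b_n}. \tag{2}$$

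In particular, $\mu_n\Lambda_n$ is nonincreasing.

## 3. Convergence of the Method

In this section $C$ denotes constants that may depend on the run but not on $n$. Let $\bar\mu_n:=\frac1n\sum_{k\le n}\mu_k$ and $R_n:=\bar\mu_n/\mu_n\ge1$.

**Theorem 3.1.** *Assume that*

(i). *$S\ne\emptyset$ and a multiplier exists.*

(ii). *$n^A\mu_n$ is nondecreasing for some $A\ge1$.*

(iii). *Condition (D) holds.*

*Then every run satisfies $\sum\epsilon_n<+\infty$ and*

$$|f^n(x_n)-v|+|f_0(x_n)-v|+g(x_n)_+\le C\bar\mu_n(1+\log R_n)\longrightarrow0. \tag{3}$$

*Proof.* Lemma 2.2 applies with $v_0=v$ and $M=\sum\pi_i$. By (ii), there is $A'>0$ with $\delta_n\le A'/n$ for $n\ge2$.

*Step 1: a scalar recursion.* Fix $z\in S$, so that $G_n(z)\le(p+D)\mu_n$. Put

$$K_n:=\kappa_n\bar\lambda/\underline\lambda,\qquad \gamma_n:=\log(1+1/K_n),\qquad \rho_n:=\|x_n-z\|^2/(2\underline\lambda),$$
$$V_n:=\rho_n+(1+K_n)b_n,\qquad \ell_n:=\log(BV_n/\mu_n)\ge\Lambda_n.$$

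The sequence $K_n$ is nonincreasing and $\gamma_n$ is nondecreasing. Concavity of the logarithm gives $\gamma_n\ge(\underline\lambda/\bar\lambda)c_n$, so $\sum\gamma_n\mu_n=+\infty$.

From (1) and $0<b_n\le a_n$ we get $V_n\le\rho_{n-1}+K_na_n+C_0\mu_n$, with $C_0:=(p+D)\bar\lambda/\underline\lambda$. Now use (2) and $K_n\le e^{-\gamma_n}(1+K_{n-1})$:

$$V_n\le\rho_{n-1}+e^{\delta_n\ell_{n-1}-\gamma_n}(1+K_{n-1})b_{n-1}+C_0\mu_n. \tag{4}$$

Consequently,

$$e^{\ell_n}\le(1+\delta_n)\exp\big[\ell_{n-1}+(\delta_n\ell_{n-1}-\gamma_n)_+\big]+BC_0. \tag{5}$$

*Step 2: the exponent in (4) becomes negative.* Let $T_n:=\frac1{2A'}\sum_{k\le n}\gamma_k$. Then $T_n$ grows at least linearly and $\delta_nT_{n-1}\le\gamma_n/2$. We claim that $\ell_n\le T_n$ for all large $n$.

Suppose first that $\ell_{n-1}>T_{n-1}$ for all large $n$. Then $(\delta_n\ell_{n-1}-\gamma_n)_+\le\delta_n(\ell_{n-1}-T_{n-1})$. Taking logarithms in (5) and multiplying by $\mu_n$ gives

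$$\mu_n\ell_n\le\mu_{n-1}\ell_{n-1}-(\mu_{n-1}-\mu_n)T_{n-1}+(\mu_{n-1}-\mu_n)+BC_0\mu_1e^{-T_{n-1}}.$$

The last two terms are summable, whereas

$$\sum_{n\ge2}(\mu_{n-1}-\mu_n)T_{n-1}=\frac1{2A'}\sum_{k\ge1}\gamma_k\mu_k=+\infty.$$

This contradicts $\ell_n\ge1$. Hence $\ell_n\le T_n$ infinitely often.

Next, if $\ell_{n-1}\le T_{n-1}$, then (5) gives $e^{\ell_n}\le(1+\delta_n)e^{T_{n-1}}+BC_0$. For large $n$ this is at most $e^{T_n}$, because $T_n-T_{n-1}\ge\gamma_1/(2A')$, $\delta_n\to0$ and $T_n\to+\infty$. The claim follows by induction.

For large $n$, inequality (4) now yields $V_n\le V_{n-1}-(1-e^{-\gamma_1/2})b_{n-1}+C_0\mu_n$. Summing, we obtain

$$\sum_{k\le n}b_k\le Cn\bar\mu_n. \tag{6}$$

*Step 3: the last iterate.* At least $n/(2\Lambda_n)$ integers $k$ satisfy $n(1-\frac1{2\Lambda_n})\le k\le n$. For these, (2), (ii) and Bernoulli's inequality give

$$\Lambda_k\ge\Lambda_n\mu_n/\mu_k\ge\Lambda_n(k/n)^A\ge\Lambda_n-A/2,$$

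so $b_k\ge e^{-A/2}b_n$. By (6), $b_n\le C\bar\mu_n\Lambda_n$, that is, $e^{\Lambda_n}\le CR_n\Lambda_n$. Since $\Lambda_n\le e^{\Lambda_n/2}$, we deduce

$$\Lambda_n\le C(1+\log R_n),\qquad b_n\le C\bar\mu_n(1+\log R_n). \tag{7}$$

The bound in (3) follows from (7), from $g(x_n)_+\le\mu_n\Lambda_n$, and from
$$-Mg(x_n)_+\le f_0(x_n)-v\le f^n(x_n)-v=b_n-D\mu_n.$$
By Jensen's inequality and (ii),

$$\bar\mu_n(1+\log R_n)^2\le C\mu_nR_n^{1+\frac1{2A}}\le\frac Cn\sum_{k\le n}\mu_k\Big(\frac{\mu_k}{\mu_n}\Big)^{\frac1{2A}}\le C\sigma_n, \tag{8}$$

where $\sigma_n:=n^{-1/2}\sum_{k\le n}\mu_kk^{-1/2}$. As $\mu_k\to0$, we have $\sigma_n\to0$, which completes (3).

*Step 4: summability of the errors.* Since $R_n\le n^A$, (7) shows that $\delta_{n+1}\Lambda_n$ is bounded. Thus (2), (7) and (8) give

$$a_{n+1}-b_n\le C\delta_{n+1}\Lambda_nb_n\le C\delta_{n+1}\sigma_n.$$

Summation by parts gives
$$\sigma_n\le2\mu_n+2n^{-1/2}\sum_{j<n}\sqrt j\,(\mu_j-\mu_{j+1}).$$
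We have $\delta_{n+1}\mu_n\le C(\mu_n-\mu_{n+1})$, $\delta_{n+1}\le A'/n$ and $\sum_{n>j}n^{-3/2}\le2/\sqrt j$. Therefore $\sum\delta_{n+1}\sigma_n<+\infty$, and

$$\sum_{n\le N}\epsilon_n\le\kappa_1\Big[a_1-b_N+\sum_{n<N}(a_{n+1}-b_n)\Big]\le C.\qquad\square$$

**Theorem 3.2.** *In addition to the assumptions of Theorem 3.1, assume one of the following:*

(i). *$\sum\mu_n<+\infty$.*

(ii). *For some $\beta\in\,]0,1]$, each of $f_0,\dots,f_p$ is a maximum of finitely many convex functions with locally $\beta$-Hölder gradients, and $\sum|\mu_n\log\mu_n|^{1+\beta}<+\infty$.*

*Then every run converges weakly to a point of $S$.*

*Proof.* By (3), all weak cluster points lie in $S$. By Opial's lemma [11], it remains to show that $\|x_n-z\|$ converges for each $z\in S$. For this it suffices to find $z_n\to z$ with

$$\sum\|z_n-z_{n-1}\|<+\infty,\qquad\sum[f^n(z_n)-\inf f^n]<+\infty. \tag{9}$$

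Indeed, let $r_n:=\|x_n-z_n\|^2$. Then (1) at $z_n$ gives $r_n\le(1+\|z_n-z_{n-1}\|)r_{n-1}+e_n$ with $e_n\ge0$ summable, so $r_n$ converges.

(i). Take $z_n=z$, since $f^n(z)-\inf f^n\le G_n(z)\le(p+D)\mu_n$.

(ii). Let $\pi^*$ maximize $E(\pi):=\sum\pi_i(1-\log\pi_i)$, with $0\log0=0$, over the closed convex set $\Pi$ of multipliers. The inequality $e^u\ge tu+t(1-\log t)$, valid for $t\ge0$, gives

$$\inf f^n\ge v+\mu_nE(\pi^*). \tag{10}$$

Let $J:=\{i:\pi_i^*>0\}$. Since $t(1-\log t)$ has infinite slope at $0$, every $\pi\in\Pi$ vanishes outside $J$. Optimality of $\pi^*$ then gives $\sum_J(\pi_i-\pi_i^*)\log\pi_i^*\ge0$ on $\Pi$.

Let $I:=\{i\ge1:f_i(z)=0\}\supset J$. Each directional derivative $s_i:=f_i'(z;\cdot)$ is a maximum of finitely many continuous linear forms. The set $\Pi$ consists of the $\pi\ge0$ supported in $I$ such that $s_0+\sum\pi_is_i\ge0$. By linear programming duality,

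$$\min\{s_0(d):\ s_i(d)\le u_i\ \ (i\in I)\}=\sup_{\pi\in\Pi}\Big(-\sum_I\pi_iu_i\Big)$$

whenever the right side is finite. We make two choices of $u$.

- With $u_i=\log\pi_i^*$ on $J$ and $0$ on $I\setminus J$, the value is $-\sum_J\pi_i^*\log\pi_i^*$. Let $d$ be a minimizer.
- With $u_i=0$ on $J$ and $-1$ on $I\setminus J$, the value is $0$. Let $d'$ be a minimizer.

Set $z_n:=z+\mu_n(d+|\log\mu_n|\,d')$ and $\tau_n:=|\mu_n\log\mu_n|^{1+\beta}$. Then $z_n\to z$. The first series in (9) converges because $\mu_n$ and $\mu_n|\log\mu_n|$ are eventually monotone.

For large $n$ we have $f_i(z_n)\le f_i(z)+s_i(z_n-z)+C\tau_n$. Also $\tau_n/\mu_n\to0$ and $\mu_n^2=O(\tau_n)$. By sublinearity of the $s_i$,

$$f_0(z_n)\le v-\mu_n\sum_J\pi_i^*\log\pi_i^*+C\tau_n,\qquad \mu_ne^{f_i(z_n)/\mu_n}\le\mu_n\pi_i^*+C\tau_n\quad(i\in I).$$

The last inequality also holds for the constraints outside $I$, since they satisfy $f_i(z)<0$. Thus $f^n(z_n)\le v+\mu_nE(\pi^*)+C\tau_n$, and (10) gives (9). □

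**Remark 3.3.** The maximum-entropy multiplier, and the displacement of a solution by a multiple of $\mu$, come from the study of the exponential penalty in linear programming [7]; see also [1, 5].

For coercive constraints, a lower-limit result in the manner of [4, Theorem 2.4] needs neither a multiplier nor assumption (ii) of Theorem 3.1.

**Theorem 3.4.** *Assume that $g(x)\to+\infty$ as $\|x\|\to+\infty$ and that $\sum\mu_n=+\infty$. Then every run is bounded, $g(x_n)_+\to0$, and $\liminf f^n(x_n)=v$.*

*Proof.* The function $g$ grows at least linearly and $f_0$ has a continuous affine minorant, so Lemma 2.2 applies for some $v_0$ and $M$. By (2), $g(x_n)$ is bounded above, so the run is bounded. Coercivity also gives a point $z\in S$.

Suppose that $f^n(x_n)\ge v+2\eta$ for some $\eta>0$ and all large $n$. Then eventually $\Delta_n:=f^n(x_{n-1})-f^n(z)\ge\eta$. Apply (1) at the point $x_{n-1}+t(z-x_{n-1})$, with $t\in\,]0,1]$. Convexity and $1+\kappa_n\le1/m_1$ give

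$$(a_n-b_n)/m_1\ge t\Delta_n-Ct^2.$$

For a small fixed $t$, the right side is at least $t\Delta_n/2$. Moreover $a_n=\Delta_n+G_n(z)\le C\Delta_n$. So $\log(a_n/b_n)$ is eventually bounded below by a positive constant. By (2), $\mu_n\Lambda_n\to-\infty$, which is impossible. Hence $\liminf f^n(x_n)\le v$.

It follows that $b_n$ is bounded along a subsequence, on which $\mu_n\Lambda_n\to0$. By monotonicity, the whole sequence $\mu_n\Lambda_n$ tends to $0$, and so does $g(x_n)_+$. Weak cluster points are therefore feasible, and $\liminf f^n(x_n)\ge\liminf f_0(x_n)\ge v$. □

**Example 3.5.** Without coercivity, dropping assumption (ii) of Theorem 3.1 can destroy even the lower-limit result. On $\mathbb R^2$ take
$$f_0(\xi,\zeta)=\xi_++((-\xi)_+)^2,\qquad f_1=\zeta,\qquad f_2=-\zeta,$$
with $\lambda_n=1$, $m_n=m$ and $x_0=(0,1)$. The origin is the solution and $0$ is a multiplier.

From a point $(\xi,\zeta)$ with $\xi\ge0$ and $0<\zeta\le1$, choose a large integer $N$ and make $N$ steps with $\mu_n=1/N$. In the first, use the minorant
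$$\varphi^0(\xi',\zeta')=-2N\xi'-N^2+\tfrac12\zeta\zeta'.$$
The trial point is $(\xi+2N,\zeta/2)$. It passes $(*)$ for large $N$, because $f^n(\xi,\zeta)\ge e^{N\zeta}/N$ dominates the other terms.

In the remaining $N-1$ steps take $\varphi^0=f^n$. Each lowers the first coordinate by $1$ and keeps the second in $]0,1]$. Repeating with increasing $N$ gives $\sum\mu_n=+\infty$ and $f_0(x_n)\to+\infty$.

## 4. Necessity of the Condition

Let $\underline v$ be a common lower bound of the $f^n$. When Lemma 2.2 applies, $v_0-D\mu_1$ is one.

A *cutting-plane run with floor $\underline v$* is a run in which each $\varphi^k$ is the maximum of $\underline v$ and finitely many affine functions. Each of these must be a convex combination of $\underline v$ and of cuts of $f^n$ at $x_{n-1},y_0,\dots,y_{k-1}$. This covers the full-memory and aggregated models of [4, Example 3.1], with the lower bound added.

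**Theorem 4.1.** *Assume that*

(i). *$f_0$ is Lipschitz on $X$, $g$ is not constant, and the $f^n$ have a common lower bound $\underline v$.*

(ii). *Condition (D) fails.*

*Then there is a nonempty open set of starting points from which every cutting-plane run with floor $\underline v$ satisfies $\inf_ng(x_n)>0$.*

*Proof.* Since $c_n\ge c_1>0$, the sum $\Sigma:=\sum\mu_n(c_n+3+\log p)$ is finite, and $\mu_n\le\Sigma/n$.

Fix a feasible $z$. As $\underline v\le\varphi^k\le f^n$, each trial point $y$ of step $n$ satisfies

$$\|y-z\|^2\le\|x_{n-1}-z\|^2+2\bar\lambda\,(f_0(z)+p\mu_1-\underline v).$$

Hence, at $x_{n-1}$ and at all these trial points,
$$|f_0-\underline v|\le L_n:=C_1(1+\|x_0\|)\,n,$$
where $C_1>0$ does not depend on $x_0$, on $n$ or on the run. Choose $x_0$ such that

$$h:=g(x_0)-\Sigma>\sqrt{8\Sigma C_1(1+\|x_0\|)}.$$

These points form an open set. It is nonempty because a nonconstant convex function grows at least linearly along some ray. We prove by induction that

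$$g(x_n)\ge g(x_{n-1})-\mu_n(c_n+3+\log p), \tag{11}$$

which implies $g(x_n)\ge h>0$.

If (11) holds at the earlier steps, then $g(x_{n-1})\ge h+\mu_nc_n$. Therefore

$$Q:=\tfrac12(1-m_n)P_n(x_{n-1})\ge\tfrac12\mu_ne^{h/\mu_n}\ge\frac{h^2}{4\mu_n}\ge2L_n.$$

Since $\varphi^k\ge\underline v$, a rejected point $y$ satisfies $f^n(y)-\underline v>(1-m_n)(f^n(x_{n-1})-\underline v)$. This gives $P_n(y)\ge2Q-2L_n\ge Q$. So every cut used in step $n$ is taken at a point where $P_n\ge Q$.

We may assume $x_n\ne x_{n-1}$. Then one of these cuts, taken at $y$ say, is at least $\underline v$ at $x_n$. Otherwise the final model would be constant near $x_n$, forcing $x_n=x_{n-1}$.

The slope of this cut is $s_0+s$, with $s_0\in\partial f_0(y)$ and $s\in\partial P_n(y)$. The function $\log P_n$ is convex, and $s/P_n(y)$ is one of its subgradients at $y$. Evaluating the cut at $x_n$ thus gives

$$\underline v\le f_0(x_n)+P_n(y)\Big[1+\log\frac{P_n(x_n)}{P_n(y)}\Big].$$

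The bracket is at least $-L_n/Q\ge-\frac12$, so
$$P_n(x_n)\ge e^{-3/2}Q\ge e^{-c_n-3}P_n(x_{n-1}).$$
Since $\mu_ne^{g/\mu_n}\le P_n\le p\mu_ne^{g/\mu_n}$, this proves (11). □

**Example 4.2.** The failure also occurs without a floor. Take $X=\mathbb R$, $f_0=0$ and the single constraint $f_1(x)=x$. At each step let $\varphi^0$ be the tangent at the center, and keep all the cuts of that step, as in [4, Example 3.1(a)].

Choose $h\ge\bar\lambda$ such that $\underline\lambda e^{x/\mu_1}\ge2x+\mu_1/m_1$ for all $x\ge h$. Consider a step with center $x\ge h$. The point $y_0=x-\lambda_ne^{x/\mu_n}$ satisfies $y_0\le-x$. It is rejected, because the actual decrease is less than $\mu_ne^{x/\mu_n}\le m_n\lambda_ne^{2x/\mu_n}$.

By induction, all slopes lie in $]0,e^{x/\mu_n}]$ and all trial points lie in $[y_0,x]$. On that interval the tangent at $y_0$ is positive. A rejected $y_k$ with $k\ge1$ therefore satisfies $f^n(y_k)>(1-m_n)f^n(x)$, that is, $y_k>x-c_n\mu_n$. At the accepted point there are two cases.

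- A tangent at some $y\ne y_0$ is active. It is positive at $x_n$, so $x_n>y-\mu_n$.
- Only the tangent at $y_0$ is active. Then $x-x_n\le\bar\lambda e^{-x/\mu_n}\le\mu_n$.

In both cases $x-(c_n+1)\mu_n\le x_n\le x$. If (D) fails and $x_0>h+\sum(c_n+1)\mu_n$, the run converges to an infeasible point.

**Corollary 4.3.** *Let $f_0$ be Lipschitz on $X$ and $g$ nonconstant.*

(i). *Under assumptions (i) and (ii) of Theorem 3.1, every run satisfies $f_0(x_n)\to v$ and $g(x_n)_+\to0$ if and only if (D) holds.*

(ii). *If $g$ is coercive and $m_n$ is constant, every run satisfies $\liminf f^n(x_n)=v$ and $g(x_n)_+\to0$ if and only if $\sum\mu_n=+\infty$.*

*Proof.* Sufficiency is given by Theorems 3.1 and 3.4. In both cases Lemma 2.2 supplies a floor, so Theorem 4.1 gives necessity. □

**Remark 4.4.** Consider a program as in Corollary 4.3(i), for instance a solvable linear program with a nonconstant constraint, and take $\mu_n=n^{-a}$.

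- With constant $m_n$, all runs are asymptotically feasible and optimal exactly when $a\le1$. For $a<1$, the bound in (3) is $O(n^{-a})$.
- For $\frac12<a\le1$, the iterates converge weakly when the data are finite maxima of convex functions with locally Lipschitz gradients.
- For $a>1$, the choice $m_n=1-\exp(-n^{a-1})$ restores (D), and Theorem 3.2(i) gives weak convergence with no smoothness assumption.

**Remark 4.5.** The weak convergence result [4, Theorem 2.7] requires $\sum\lambda_n[f^n(z)-\inf f^n]<+\infty$ for all $z\in S$. For the problem of Example 4.2 this means $\sum\mu_n<+\infty$. That is precisely the range in which a fixed descent parameter fails. The prescribed tolerances of that theorem therefore cannot simply be replaced by the classical descent test.
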